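# Angle-Based Shape Determination of Highly Connected Graphs in Higher Dimensions with Application to Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a generic framework in $\mathbb R^d$, $d\ge3$, is determined up to similarity by the unsigned angles between edges at a common vertex. We prove that $\max\{d,4\}$-connectivity of the graph suffices. This number is optimal for $3\le d\le7$ and for every odd $d$, and it can be lowered by at most one in the remaining dimensions. For directed sensing graphs, where a vertex measures only the angles between its outgoing arcs, we prove that strong $\max\{d,12\}$-connectivity suffices. This is optimal for every $d\ge12$. The connectivity threshold for angles is therefore linear in the dimension, whereas for distances it is $d(d+1)$. As an application, the same conditions guarantee that body-frame bearings determine the positions and attitudes of a generic network up to a common similarity.

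## 1 Introduction

Formation control and network localization both rest on a shape determination problem: which sensing graphs allow local measurements to fix the geometry of the whole network? The answer depends on what is measured and on the dimension of the space.

For distances, Lovász and Yemini [3] proved that 6-connected graphs are generically rigid in the plane, and Jackson and Jordán [4] proved that they are globally rigid. Lovász and Yemini conjectured that $d(d+1)$-connectivity suffices for rigidity in $\mathbb R^d$. Villányi [5] proved this four decades later, even for global rigidity. The constant is optimal.

For bearings expressed in a common coordinate frame, the constraints are linear, and the generically rigid graphs are known in every dimension [6,7]. Without a common frame, an agent learns only the angles between the directions to its neighbors.

Jing, Zhang, Lee and Wang [1] developed a rigidity theory for these angles in the plane. They proved that infinitesimal angle rigidity and infinitesimal bearing rigidity are equivalent there, and they left higher dimensions open. Huang, Jing, Zhao and Song [2] showed that the minimal generically globally angle rigid graphs in the plane are the Laman graphs. Together with [3], this makes 6 the planar connectivity threshold for undirected graphs.

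The planar theory uses the fact that two frames which agree on an edge cannot rotate relative to each other. This fails for $d\ge3$, since a frame can spin about the edge. In $\mathbb R^3$, angle rigid structures have been built by vertex additions and related operations [8]. Rank conditions are also available for the related problem of body-frame bearings on directed graphs [9,10]. We are not aware of a published connectivity condition for angle rigidity in any dimension $d\ge3$.

The contributions of this paper, all for generic frameworks with $d\ge 3$, are the following. (i) Every $\max\{d,4\}$-connected graph is infinitesimally and globally angle rigid in $\mathbb R^d$; see Theorem 1(a). (ii) The same holds for every strongly $\max\{d,12\}$-connected digraph; see Theorem 1(b). (iii) The first bound is optimal for $d\le7$ and for all odd $d$, and the second is optimal for all $d\ge12$; see Theorem 2. (iv) Under either condition, body-frame bearings determine all poses up to a common similarity; see Corollary 1.

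The proof separates two tasks. The unknown edge lengths are controlled in dimension two or three, where constant connectivity is enough. Each further dimension then costs one unit of connectivity (Theorem 3). Finally, we find a vertex whose deletion preserves rigidity, and this gives global rigidity without increasing the bound $d$.

Several tools are borrowed. The lifting step uses the convex embeddings of Linial, Lovász and Wigderson [11] and their directed form [12], as applied to affine rigidity in [13] (see also [14]). The passage from vertex deletion to global rigidity follows an idea developed for distances in [15,16]. Appendix A adapts the counting argument of [3], and Appendix B adapts the random ordering argument of [5].

Section 2 collects preliminaries. Section 3 states the main results and proves sufficiency. Section 4 gives the application, Section 5 gives the examples showing optimality, and Section 6 concludes.

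**Notations.** We write $D=d(d+1)/2$. A *similarity* is a map $x\mapsto\mu Rx+\xi$ with $\mu>0$, $R\in O(d)$ and $\xi\in\mathbb R^d$. A digraph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ vertices and no loops or repeated arcs. The sets of out-neighbors and in-neighbors of $i$ are $\mathcal N_i^+$ and $\mathcal N_i^-$. An undirected graph is identified with the digraph that has both arcs for each edge.

A digraph is *strongly $k$-connected* if $n>k$ and it remains strongly connected after the deletion of fewer than $k$ vertices. For undirected graphs this is ordinary $k$-connectivity. For $i\notin B\subseteq\mathcal V$, a *fan* from $i$ to $B$ consists of $|B|$ directed paths from $i$, one to each vertex of $B$, which pairwise share only $i$.

## 2 Preliminaries of connectivity and bearing rigidity

A framework $(\mathcal G,p)$ in $\mathbb R^d$ assigns a point $p_i$ to each vertex. It is *generic* if the $dn$ coordinates of $p$ are algebraically independent over $\mathbb Q$. Almost all configurations are generic. A matrix whose entries are rational functions of $p$ over $\mathbb Q$ attains its maximal rank at every generic $p$.

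**Lemma 1** (Halin [17], Mader [18]). *A $k$-connected graph that loses this property when any edge is deleted has a vertex of degree $k$. A strongly $k$-connected digraph that loses this property when any arc is deleted has a vertex of in-degree $k$.*

A *bearing motion* of an undirected framework is an assignment of vectors $v_i$ such that $v_j-v_i$ is a multiple of $p_j-p_i$ for every edge. The framework is *bearing rigid* if every bearing motion has the form $v_i=\alpha p_i+\xi$. A *cover* of a graph is a family of vertex sets, each of size at least two, such that both ends of every edge lie in some member.

**Lemma 2** (Whiteley [6], in terms of the matroid rank). *A generic framework in $\mathbb R^3$ on a graph with $n\ge2$ vertices is bearing rigid if and only if every cover $\mathcal X$ satisfies*
$$\sum_{X\in\mathcal X}(3|X|-4)\ge3n-4.$$

For a vertex $u$, let $\mathcal G^u$ be obtained from $\mathcal G-u$ by adding all missing arcs $(i,j)$ with $i\in\mathcal N_u^-$, $j\in\mathcal N_u^+$ and $i\ne j$. If $\mathcal G$ is undirected, so is $\mathcal G^u$. Every path through $u$ can be shortcut in $\mathcal G^u$, which gives the following lemma.

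**Lemma 3.** *If $\mathcal G$ is strongly $k$-connected and $n\ge k+2$, then $\mathcal G^u$ is strongly $k$-connected.*

## 3 Angle rigidity in higher dimensions

Suppose that $p_i\ne p_j$ for all arcs $(i,j)$, and let $g_{ij}(p)=(p_j-p_i)/\|p_j-p_i\|$. The *angle rigidity function* is
$$f_{\mathcal G}(p)=\big(\dots,\ g_{ij}^T(p)g_{il}(p),\ \dots\big)^T,\qquad i\in\mathcal V,\quad j,l\in\mathcal N_i^+,\quad j<l.$$
For an undirected graph it records all angles between adjacent edges, as in [1].

**Definition 1.** A framework $(\mathcal G,p)$ is *globally angle rigid* if every $q$ in $\mathbb R^d$ with $f_{\mathcal G}(q)=f_{\mathcal G}(p)$ is the image of $p$ under a similarity. It is *angle rigid* if this holds for all such $q$ near $p$.

**Definition 2.** A framework is *infinitesimally angle rigid* if every vector in the null space of $\partial f_{\mathcal G}/\partial p$ has the form $v_i=(A+\alpha I)p_i+\xi$ with $A$ skew-symmetric.

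For generic $p$ with $n\ge d$, these trivial motions form a space of dimension $D+1$. Infinitesimal angle rigidity then means that $\operatorname{rank}(\partial f_{\mathcal G}/\partial p)=dn-D-1$.

**Theorem 1.** *Let $d\ge3$, and let $\mathcal G$ be either*

*(a) a $\max\{d,4\}$-connected undirected graph, or*

*(b) a strongly $\max\{d,12\}$-connected digraph.*

*Then every generic framework $(\mathcal G,p)$ in $\mathbb R^d$ is infinitesimally angle rigid and globally angle rigid.*

**Theorem 2.** *Let $d\ge3$. Each of the following classes has infinitely many members for which no generic framework in $\mathbb R^d$ is angle rigid:*

*(i) strongly $(d-1)$-connected digraphs;*

*(ii) $(d-1)$-connected graphs if $d$ is odd, and $(d-2)$-connected graphs if $d$ is even;*

*(iii) 3-connected graphs if $d\in\{3,4\}$, and 5-connected graphs if $d=6$.*

The least connectivity that guarantees generic angle rigidity is therefore as follows. The table holds for both the local and the global property.

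| Sensing graph | Dimension | Threshold |
|---|---|---|
| undirected | $d=3$ | $4$ |
| undirected | $d=4$, $d=6$, or odd $d\ge5$ | $d$ |
| undirected | even $d\ge8$ | $d-1$ or $d$ |
| directed | $3\le d\le11$ | between $\max\{d,4\}$ and $12$ |
| directed | $d\ge12$ | $d$ |

Theorem 1 is proved in the next three subsections, and Theorem 2 in Section 5.

### 3.1 Lifting rigidity to higher dimensions

We give each vertex an infinitesimal rotation of its own. Consider the linear system
$$v_j-v_i=(A_i+\lambda_{ij}I)(p_j-p_i),\qquad(i,j)\in\mathcal E. \tag{1}$$
The unknowns are vectors $v_i$, skew-symmetric matrices $A_i$ and scalars $\lambda_{ij}$. The *trivial solutions* are
$$A_i=A,\qquad \lambda_{ij}=\alpha,\qquad v_i=(A+\alpha I)p_i+\xi.$$
They form a space of dimension $D+1$. We call $\mathcal G$ *pose rigid in $\mathbb R^d$* if (1) has only trivial solutions at generic $p$. Adding arcs preserves pose rigidity.

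**Lemma 4.** *If $\mathcal G$ is pose rigid in $\mathbb R^d$, then its generic frameworks in $\mathbb R^d$ are infinitesimally angle rigid.*

**Proof.** Let $v$ lie in the null space of $\partial f_{\mathcal G}/\partial p$, and let $\dot g_{ij}$ be the derivative of $g_{ij}$ along $v$. Fix $i$. Then
$$\dot g_{ij}^Tg_{il}+g_{ij}^T\dot g_{il}=0$$
for all $j,l\in\mathcal N_i^+$, including $j=l$. These relations allow us to choose a skew-symmetric $A_i$ with $A_ig_{ij}=\dot g_{ij}$ on a maximal independent subfamily of the vectors $g_{ij}$. If another vector $g_{il}$ remains, the subfamily is a basis, by genericity. The same relations show that $\dot g_{il}-A_ig_{il}$ is orthogonal to this basis, so it vanishes.

Now $\dot g_{ij}$ is the component of $(v_j-v_i)/\|p_j-p_i\|$ orthogonal to $g_{ij}$. Hence (1) holds for suitable $\lambda_{ij}$, and $v$ is trivial. $\square$

The next lemma is a form of the affine rigidity results of [13,14]. We prove the version that we need.

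**Lemma 5.** *Suppose that all out-degrees of $\mathcal G$ are at least $d-1$, and that there is a set $B$ of $d$ vertices to which every other vertex has a fan. Let $p$ be generic in $\mathbb R^r$, where $1\le r\le d-1$. If $w_i\in\mathbb R$ and $b_i\in\mathbb R^r$ satisfy*
$$w_j-w_i=b_i^T(p_j-p_i),\qquad(i,j)\in\mathcal E, \tag{2}$$
*then $b_i=b$ and $w_i=b^Tp_i+c$ for all $i$, with $b$ and $c$ independent of $i$.*

**Proof.** It suffices to treat $r=d-1$. For smaller $r$, append generic coordinates to $p$ and zero coordinates to each $b_i$.

We first construct a special configuration. Place $B$ at the vertices of a simplex in $\mathbb R^{d-1}$. For $i\notin B$, choose positive weights $a_{ij}$, $j\in\mathcal N_i^+$, with sum one, and require
$$p_i=\sum_ja_{ij}p_j. \tag{3}$$
Every vertex has a path to $B$. By the maximum principle, (3) has a unique solution. It lies in the simplex and depends rationally on the weights.

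Fix $i\notin B$. Its fan gives disjoint paths from $d$ distinct out-neighbors of $i$ to $B$. As the weights on these paths tend to one, these out-neighbors tend to the $d$ vertices of the simplex. The determinant expressing their affine independence is thus a nonzero rational function of the weights. We can therefore choose the weights so that, for every $i\notin B$, the vectors $p_j-p_i$ with $j\in\mathcal N_i^+$ span $\mathbb R^{d-1}$.

At this configuration, consider only the equations (2) with $i\notin B$, in the unknowns $w$ and $(b_i)_{i\notin B}$. By (3) they imply $w_i=\sum_ja_{ij}w_j$. Hence $w|_B$ determines $w$, which in turn determines each $b_i$ with $i\notin B$. The solution space has dimension at most $d$.

The same bound holds at a generic configuration. There the affine functions already give $d$ independent solutions, so there are no others. Finally, for $i\in B$, the at least $d-1$ vectors $p_j-p_i$ span $\mathbb R^{d-1}$, so (2) gives $b_i=b$. $\square$

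**Theorem 3.** *Suppose that $\mathcal G$ satisfies the hypotheses of Lemma 5 and is pose rigid in $\mathbb R^s$ for some $2\le s\le d$. Then $\mathcal G$ is pose rigid in $\mathbb R^d$.*

**Proof.** We pass from dimension $r$ to $r+1$ for $s\le r\le d-1$. Take $p$ generic in $\mathbb R^r$, and place vertex $i$ at $(p_i,0)\in\mathbb R^{r+1}$. Write
$$v_i=\begin{pmatrix}v_i'\\ w_i\end{pmatrix},\qquad A_i=\begin{pmatrix}A_i'&-b_i\\ b_i^T&0\end{pmatrix}.$$
The first $r$ rows of (1) form the system (1) in $\mathbb R^r$ for $(v',A',\lambda)$. The last row is (2), and it contains no $\lambda_{ij}$. The two systems have no common unknown.

By pose rigidity in $\mathbb R^r$ and Lemma 5, the solution space has dimension
$$\frac{r(r+1)}2+1+(r+1)=\frac{(r+1)(r+2)}2+1.$$
The dimension at a generic configuration in $\mathbb R^{r+1}$ is no larger, so only trivial solutions exist there. $\square$

### 3.2 A vertex whose deletion preserves rigidity

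The following theorem supplies the starting dimension for Theorem 3.

**Theorem 4.** *(i) If $\mathcal G$ is a 4-connected undirected graph and $u$ has degree 4, then $\mathcal G-u$ is pose rigid in $\mathbb R^3$.*

*(ii) Every strongly 11-connected digraph is pose rigid in $\mathbb R^2$.*

**Proof.** See Appendices A and B. $\square$

**Lemma 6.** *If $\mathcal G-u$ is pose rigid in $\mathbb R^d$, $|\mathcal N_u^-|\ge2$ and $|\mathcal N_u^+|\ge d$, then $\mathcal G$ is pose rigid in $\mathbb R^d$.*

**Proof.** After subtracting a trivial solution, we may assume that a given solution of (1) vanishes on $\mathcal G-u$. Two incoming arcs make $v_u$ parallel to two independent vectors, so $v_u=0$. The outgoing arcs give $(A_u+\lambda_{uj}I)(p_j-p_u)=0$. Skew-symmetry gives $\lambda_{uj}=0$. These vectors $p_j-p_u$ span $\mathbb R^d$, so $A_u=0$. $\square$

**Lemma 7.** *Let $d\ge3$. Let $\mathcal G$ be a $k$-connected graph with $k=\max\{d,4\}$, or a strongly $k$-connected digraph with $k=\max\{d,12\}$. If $|\mathcal N_u^-|=k$, then $\mathcal H=\mathcal G-u$ is pose rigid in $\mathbb R^d$.*

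**Proof.** The digraph $\mathcal H$ is strongly $(k-1)$-connected, so its out-degrees are at least $d-1$.

We next find the set $B$ of Lemma 5. If $k>d$, any $d$ vertices will do, by Menger's theorem. If $k=d$, take $B=\mathcal N_u^-$. A vertex outside $B\cup\{u\}$ has $d$ internally disjoint paths to $u$ in $\mathcal G$. Removing their last arcs gives a fan to $B$ in $\mathcal H$.

By Theorem 3, it remains to show that $\mathcal H$ is pose rigid in $\mathbb R^2$ or $\mathbb R^3$. In the directed case this is Theorem 4(ii). In the undirected case with $k=4$ it is Theorem 4(i). In the undirected case with $k\ge5$, the graph $\mathcal H$ is 4-connected. Apply Lemma 1, Theorem 4(i) and Lemma 6 to an edge-minimal 4-connected spanning subgraph of $\mathcal H$. $\square$

### 3.3 From local to global angle rigidity

Two families of vectors have the same Gram matrix exactly when they differ by an orthogonal map. Hence $f_{\mathcal G}(q)=f_{\mathcal G}(p)$ if and only if there are $R_i\in O(d)$ with
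$$g_{ij}(q)=R_ig_{ij}(p),\qquad(i,j)\in\mathcal E. \tag{4}$$
We need two geometric facts. The first concerns a point that is observed, and the second a point that observes.

**Lemma 8.** *Let $d\ge3$. Let $p_i$, $i\in B$, be at least three distinct points, and let $q_i\in\mathbb R^d$ and $R_i\in O(d)$. Suppose that smooth functions $y$ and $\mu_i>0$ on an open ball satisfy*
$$y(x)-q_i=\mu_i(x)R_i(x-p_i),\qquad i\in B. \tag{5}$$
*Then $y$ is the restriction of a similarity $T(x)=\mu Rx+\xi$, and $R_i=R$ and $q_i=T(p_i)$ for all $i\in B$.*

**Proof.** Differentiating (5) gives
$$\frac{\partial y}{\partial x}=\mu_iR_i+R_i(x-p_i)\nabla\mu_i^T.$$
Fix $x$ and $i,j\in B$. Since $d\ge3$, some vector $z\ne0$ is orthogonal to both $\nabla\mu_i$ and $\nabla\mu_j$. Then $\mu_iR_iz=\mu_jR_jz$, and taking norms gives $\mu_i=\mu_j$. Write $\mu(x)$ for the common value. By (5),
$$R_i(x-p_i)-R_j(x-p_j)=(q_j-q_i)/\mu(x). \tag{6}$$
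Differentiating (6) gives $R_i-R_j=(q_j-q_i)a^T$, where $a=\nabla(1/\mu)$.

Suppose that $a\ne0$ at some point. Then all $R_i$ agree on the hyperplane $a^\perp$. At most two orthogonal maps have a given restriction to a hyperplane, so $R_i=R_j$ for some $i\ne j$. It follows that $q_i=q_j$, and then (6) gives $p_i=p_j$, a contradiction.

Thus $\mu$ is constant and all $R_i$ coincide. The conclusion follows from (5). $\square$

**Lemma 9.** *Let $d\ge3$. Let $p_j$, $j\in J$, be at least three distinct points, and let $q_j\in\mathbb R^d$. Suppose that, for all $x$ in a nonempty open set and all $j,l\in J$, the pairs $p_j,p_l$ and $q_j,q_l$ subtend the same angle at $x$. Then $q_j=p_j$ for all $j\in J$.*

**Proof.** For $j\ne l$, equality of the squared cosines gives the polynomial identity
$$\big((x-q_j)^T(x-q_l)\big)^2\|x-p_j\|^2\|x-p_l\|^2=\big((x-p_j)^T(x-p_l)\big)^2\|x-q_j\|^2\|x-q_l\|^2.$$
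The polynomial $\|x-p_j\|^2$ is irreducible, and it does not divide $(x-p_j)^T(x-p_l)$. Hence $p_j\in\{q_j,q_l\}$. The same holds for $p_l$, so $\{q_j,q_l\}=\{p_j,p_l\}$. Using two different choices of $l$ gives $q_j=p_j$. $\square$

**Lemma 10.** *Let $d\ge3$, and let $p$ be generic in $\mathbb R^d$. Suppose that all out-degrees of $\mathcal G$ are at least $d$, that $|\mathcal N_u^-|\ge3$, and that $\mathcal H=\mathcal G-u$ is pose rigid in $\mathbb R^d$. If $q$ and $(R_i)$ satisfy (4), then some similarity $T(x)=\mu Rx+\xi$ satisfies*
$$q_j=T(p_j)\quad\text{for } j\in\{u\}\cup\mathcal N_u^-\cup\mathcal N_u^+,\qquad R_i=R\quad\text{for } i\in\mathcal N_u^-.$$

**Proof.** Let $p'$ and $q'$ be the restrictions of $p$ and $q$ to $\mathcal H$. Let $\mathbb F$ be the field of real numbers that are algebraic over $\mathbb Q(p')$.

*Step 1: after a similarity, $q'$ and all $R_i$ with $i\ne u$ have entries in $\mathbb F$.* Number the vertices of $\mathcal H$ so that $(1,2)$ is an arc. Apply a similarity to $q$, and its orthogonal part to the $R_i$, so that
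$$q_1=0,\qquad q_2=(1,0,\dots,0)^T,\qquad q_j\in\mathbb R^{j-1}\times\{0\}\quad(3\le j\le d).$$
This fixes $D+1$ coordinates. Hence $\mathbb Q(q')$ has transcendence degree at most $\rho=d(n-1)-D-1$.

Let $h$ be the vector of squares of the components of $f_{\mathcal H}$. It is a rational map over $\mathbb Q$. No cosine vanishes at $p'$, so by Lemma 4 the Jacobian of $h$ has rank $\rho$ there. Since $p'$ is generic, $\mathbb Q(h(p'))$ has transcendence degree $\rho$. But
$$\mathbb Q(h(p'))=\mathbb Q(h(q'))\subseteq\mathbb Q(q').$$
Hence $q'$ is algebraic over $\mathbb Q(h(p'))$, and its entries lie in $\mathbb F$.

Each $i\ne u$ has at least $d-1$ out-neighbors in $\mathcal H$. By (4), $R_i$ maps $d-1$ independent vectors of $\mathbb F^d$ into $\mathbb F^d$. It maps a unit normal of their span to a unit normal of the image. So $R_i$ has entries in $\mathbb F$.

*Step 2: the vertex $u$ can be moved.* Keep $p'$, $q'$ and these $R_i$ fixed. Let $S$ be the set of points $x$ for which some $y$ satisfies both of the following conditions:

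- $y-q_i$ is a positive multiple of $R_i(x-p_i)$ for all $i\in\mathcal N_u^-$;
- for all $j,l\in\mathcal N_u^+$, the angle subtended by $q_j,q_l$ at $y$ and the angle subtended by $p_j,p_l$ at $x$ are defined and equal.

The choice $y=q_u$ shows that $p_u\in S$. By the Tarski–Seidenberg theorem [19], $S$ is described by sign conditions on finitely many nonzero polynomials over $\mathbb F$. None of them vanishes at $p_u$, whose coordinates are algebraically independent over $\mathbb F$. Therefore $S$ contains a neighborhood of $p_u$.

We may choose $y$ as a semialgebraic function of $x$, and such a function is smooth on some open ball [19]. Take this ball to avoid the points of $p'$. Lemma 8 gives a similarity $T$ with $y=T(x)$ on the ball, and with $q_i=T(p_i)$ and $R_i=R$ for $i\in\mathcal N_u^-$. Lemma 9, applied to the points $T^{-1}(q_j)$, gives $q_j=T(p_j)$ for $j\in\mathcal N_u^+$.

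Finally, (4) places $q_u$ on the line through $T(p_i)$ and $T(p_u)$ for each $i\in\mathcal N_u^-$. These lines are distinct, so $q_u=T(p_u)$. $\square$

**Proof of Theorem 1.** Let $k=\max\{d,4\}$ in case (a) and $k=\max\{d,12\}$ in case (b). Both conclusions are preserved when arcs are added. We may therefore assume that $\mathcal G$ is minimal in the sense of Lemma 1, and choose $u$ with $|\mathcal N_u^-|=k$. By Lemma 7, $\mathcal G-u$ is pose rigid in $\mathbb R^d$. Lemmas 6 and 4 give infinitesimal angle rigidity.

For global angle rigidity we use induction on $n$. Let $q$ and $(R_i)$ satisfy (4), and let $T$ be the similarity given by Lemma 10. If $n=k+1$, every other vertex lies in $\mathcal N_u^-$, and we are done.

Let $n\ge k+2$. By Lemma 10, equation (4) also holds, with the same $R_i$, for all arcs from $\mathcal N_u^-$ to $\mathcal N_u^+$. Thus the restrictions of $p$ and $q$ have the same angles on $\mathcal G^u$. By Lemma 3 and induction, some similarity $T'$ satisfies $q_j=T'(p_j)$ for all $j\ne u$.

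Take $i\in\mathcal N_u^-$. Its outgoing bearings in $\mathcal G^u$ span $\mathbb R^d$, so the orthogonal part of $T'$ is $R_i=R$. Moreover, $T$ and $T'$ agree on the distinct points $p_j$, $j\in\mathcal N_u^-$. Hence $T=T'$, and $q_j=T(p_j)$ for every $j$. $\square$

**Remark 1.** For $d\ge4$, Theorem 1 applies to every $d$-regular $d$-connected graph. Such a graph has $dn/2$ edges. For large $n$, this is about half of the $dn-D$ edges needed even for generic local rigidity under distance constraints.

## 4 Application to network localization

Consider $n$ agents with positions $p_i\in\mathbb R^d$ and attitudes $Q_i\in O(d)$. Agent $i$ measures the body-frame bearing $Q_i^Tg_{ij}(p)$ of each out-neighbor $j$. The agents measure no distances, and they need not share an orientation or a handedness.

**Corollary 1.** *Let $d$ and $\mathcal G$ be as in Theorem 1, let $p$ be generic, and let the attitudes be arbitrary. If poses $(q_i,Q_i')$ produce the same measurements, then there are $\mu>0$, $R\in O(d)$ and $\xi\in\mathbb R^d$ such that*
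$$q_i=\mu Rp_i+\xi,\qquad Q_i'=RQ_i,\qquad i\in\mathcal V.$$
*In particular, the pose of one agent and the position of a second agent determine all poses uniquely.*

**Proof.** Equality of the measurements is (4) with $R_i=Q_i'Q_i^T$. Theorem 1 gives the formula for $q_i$. The outgoing bearings of $i$ span $\mathbb R^d$, so $R_i=R$. One known attitude forces $R=I$, and two known positions then force $\mu=1$ and $\xi=0$. $\square$

In $\mathbb R^3$ the corollary covers every 4-connected network with mutual sensing, and every strongly 12-connected network with one-way sensing. It needs no triangles and no sequential construction of the graph. It is a uniqueness statement and does not supply a localization algorithm.

## 5 Examples

The following examples prove Theorem 2. In each one we show that the generic rank of $\partial f_{\mathcal G}/\partial p$ is less than $dn-D-1$. By the constant rank theorem, the level set of $f_{\mathcal G}$ through a generic $p$ then has local dimension greater than $D+1$. So the framework is not angle rigid.

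A *rigid field* is a map $x\mapsto Ax+\xi$ with $A$ skew-symmetric. Rigid fields form a space of dimension $D$. Any $d-1$ or fewer points are zeros of a nonzero rigid field, namely a rotation about a $(d-2)$-dimensional flat containing them.

**Example 1.** Arrange $N>D$ disjoint complete graphs $X_1,\dots,X_N$ in a cycle, each with $2d$ vertices. Join $X_s$ to $X_{s+1}$ by $d-1$ arcs directed from $X_s$, with indices taken modulo $N$. Choose all these linking arcs pairwise disjoint. Deleting at most $d-2$ vertices leaves an arc in every link, so the digraph is strongly $(d-1)$-connected.

Let $W_s$ be a nonzero rigid field vanishing at the heads of the arcs from $X_s$ to $X_{s+1}$. Since $N>D$, there is a nontrivial relation $\sum_sc_sW_s=0$. Set
$$S_1=0,\qquad S_{s+1}=S_s+c_sW_s,\qquad v_i=S_s(p_i)\quad(i\in X_s).$$
A vertex of $X_s$ and all its out-neighbors move according to the same rigid field $S_s$. Hence all angles are stationary. The motion is nontrivial, because the $S_s$ are not all equal and each $X_s$ affinely spans $\mathbb R^d$. This proves (i).

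**Example 2.** In the same construction, use $t=\lfloor(d-1)/2\rfloor$ disjoint undirected edges for each link. Deleting fewer than $2t$ vertices destroys at most one link, so the graph is $2t$-connected. Choose $W_s$ to vanish at all $2t\le d-1$ endpoints of link $s$. The argument of Example 1 then proves (ii).

**Example 3.** We use the construction of [3]. Take a $k$-regular $k$-connected graph on $N$ vertices. Replace each vertex by a complete graph on $k$ vertices, and attach one original edge to each new vertex. The result is $k$-connected and has $kN$ vertices.

The angles inside one complete graph depend only on the ratios of its $\binom k2$ edge lengths. There are $k-1$ further angles at each vertex. Thus
$$\operatorname{rank}\frac{\partial f_{\mathcal G}}{\partial p}\le N\left(\binom k2-1+k(k-1)\right).$$
For $k=3$ this bound is $8N$, while rigidity requires rank $3dN-D-1$ with $3d\ge9$. For $k=5$ it is $29N$, while rigidity in $\mathbb R^6$ requires rank $30N-22$. Taking $N$ large proves (iii).

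## 6 Conclusion

We have shown that connectivity linear in the dimension makes a generic framework in $\mathbb R^d$, $d\ge3$, uniquely determined up to similarity by its unsigned angles, under mutual or one-way sensing. The threshold is determined exactly for undirected graphs when $d\le7$ or $d$ is odd, and for digraphs when $d\ge12$.

Two gaps remain. For undirected graphs and even $d\ge8$, we have not decided between $d-1$ and $d$. For digraphs, the constant 12 comes from the estimate in Appendix B, and we do not know whether it can be replaced by 4.

## Appendix A: Proof of Theorem 4(i)

Let $\mathcal H=\mathcal G-u$, and let $p$ be generic in $\mathbb R^3$. For a vertex set $X$ of $\mathcal H$, let $e(X)$ be the number of edges inside $X$.

**Step 1: $(\mathcal H,p)$ is bearing rigid.** Take a cover of $\mathcal H$, and add the four edges at $u$ as two-element sets. This gives a cover $\mathcal X$ of $\mathcal G$. Call a vertex *shared* if it lies in at least two members, and let $s(X)$ be the number of shared vertices in $X$.

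Both ends of each edge at $u$ are shared. If another member $X$ has an unshared vertex, the shared vertices of $X$ separate that vertex from $u$. Hence every member satisfies $s(X)\ge4$ or $s(X)=|X|\in\{2,3\}$.

Distribute the amount $3|X|-4$ by giving 3 to each unshared vertex of $X$ and $3-4/s(X)\ge1$ to each shared vertex. A shared vertex lying in some member with $s(X)\ge4$ receives at least $2+1=3$ in total.

Any other shared vertex lies only in members of size two or three. These give it $1$ or $5/3$ and cover at most one or two of its edges, respectively. Its degree is at least four, so it receives at least $10/3$. The vertex $u$ receives 4. Therefore
$$\sum_{X\in\mathcal X}(3|X|-4)\ge3n+1.$$
The four added sets contribute 8, so the original cover contributes at least $3(n-1)-4$. Lemma 2 applies.

**Step 2: there are a set $Y$ inducing a bearing rigid subframework of $\mathcal H$ and a vertex $z\notin Y$ of $\mathcal H$ with two neighbors in $Y$.** Twice the number of edges of $\mathcal H$ is at least $4n-8\ge3(n-1)-3$. We may therefore choose an inclusion-minimal set $X$ with $|X|\ge2$ and $2e(X)\ge3|X|-3$. Necessarily $|X|\ge3$.

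Let $z$ have the minimum degree $\delta$ in the subgraph induced by $X$, and put $Y=X\setminus\{z\}$. By minimality,
$$\max\{\delta(|X|-2),\ 3|X|-3-2\delta\}\le2e(X)-2\delta=2e(Y)\le3|X|-7.$$
The first term gives $\delta\le2$, and the second gives $\delta\ge2$. Thus $\delta=2$ and $2e(Y)=3|Y|-4$.

Every $Z\subseteq Y$ with $|Z|\ge2$ satisfies $3|Z|-4\ge2e(Z)$, again by minimality. Summing over any cover and applying Lemma 2 shows that $Y$ induces a bearing rigid framework.

**Step 3: all solutions of (1) on $\mathcal H$ are trivial.** Write $A_ix=\omega_i\times x$. The two arcs of an edge give
$$(\omega_i-\omega_j)\times(p_j-p_i)=(\lambda_{ji}-\lambda_{ij})(p_j-p_i).$$
The two sides are orthogonal, so both vanish. Thus $\omega$ is a bearing motion, and Step 1 gives $\omega_i=cp_i+\omega_0$. After subtracting a trivial solution, we have $\omega_0=0$. If $c=0$, then $v$ is a bearing motion, and the solution is trivial by Step 1.

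Suppose that $c\ne0$, and scale the solution so that $c=1$. Then every edge satisfies
$$v_j-v_i=p_i\times p_j+\lambda_{ij}(p_j-p_i). \tag{7}$$
The equations (7) inside $Y$ form a solvable linear system over the field $\mathbb Q(p|_Y)$, so they have a solution over that field. Any two solutions differ by a bearing motion on $Y$. By Step 2, we may subtract a motion $\alpha p_i+\xi$ from all of $v$ and assume that $v|_Y$ has entries in $\mathbb Q(p|_Y)$.

Let $i,j\in Y$ be the two neighbors of $z$. Put $x=p_z$ and $b=p_j-p_i$. Subtracting the equations (7) for $(i,z)$ and $(j,z)$ shows that $v_j-v_i+b\times x$ lies in the span of $x-p_i$ and $x-p_j$. Hence
$$(v_j-v_i+b\times x)^T\big(b\times(x-p_i)\big)=0.$$
This is a polynomial equation for $x$ over $\mathbb Q(p|_Y)$. Its quadratic part is $\|b\times x\|^2$, which is not the zero polynomial. This contradicts the genericity of $p$. $\square$

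## Appendix B: Proof of Theorem 4(ii)

Identify $\mathbb R^2$ with $\mathbb C$, let $p$ be generic, and put
$$\varphi_{ij}(v)=\operatorname{Im}\frac{v_j-v_i}{p_j-p_i}.$$
An assignment $v$ extends to a solution of (1) exactly when, for each $i$, the value $\varphi_{ij}(v)$ is independent of $j\in\mathcal N_i^+$. We call such a $v$ a *motion*. When every vertex has an out-neighbor, the extension is unique. The trivial motions are $v_i=\alpha p_i+\beta$ with $\alpha,\beta\in\mathbb C$.

We will use the following observation. Suppose that a vertex $u$ is placed at $x$, and that $a$ of its out-neighbors have zero velocity. Then $\operatorname{Im}\big(v_u/(p_j-x)\big)$ takes the same value for all of them. For $a=2$ this is one nontrivial real condition on $v_u$. For $a\ge3$ it forces $v_u=0$, provided that $x$ is off the circle through three of them, since the three points $1/(p_j-x)$ are then not collinear.

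Suppose that $\mathcal G$ is a counterexample with the fewest vertices, and fix a nontrivial motion $v$. Call a vertex set *trivial* if $v$ agrees on it with a trivial motion. Two trivial sets with two common vertices have a trivial union.

**Step 1: no set $\mathcal N_u^+\cup\mathcal N_u^-$ is trivial.** Otherwise, subtract a trivial motion so that $v$ vanishes on this set. The observation gives $v_u=0$. If $n=12$, then $v=0$, a contradiction.

If $n>12$, note that $\varphi_{ij}(v)=0=\varphi_{iu}(v)$ for each arc $(i,j)$ added in $\mathcal G^u$. Hence $v$ restricts to a motion of $\mathcal G^u$. By Lemma 3 and minimality, this restriction is trivial. It vanishes on $\mathcal N_u^+$, so again $v=0$.

Each vertex $u$ is therefore of one of two types.

- *Type I:* the set $\mathcal N_u^+$ is nontrivial.
- *Type II:* the set $\mathcal N_u^+$ is trivial, but $\mathcal N_u^+\cup\{i\}$ is nontrivial for some $i\in\mathcal N_u^-\setminus\mathcal N_u^+$. We fix one such $i$.

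**Step 2: rank increments.** For $X\subseteq\mathcal V$, let $M(X)$ be the real vector space of motions of the induced digraph, and let $r(X)=2|X|-\dim M(X)$. For $u\notin X$, put
$$\Delta=r(X\cup\{u\})-r(X),\qquad a=|\mathcal N_u^+\cap X|.$$
If $\pi:M(X\cup\{u\})\to M(X)$ is the restriction map, then
$$\Delta=2-\dim\ker\pi+\operatorname{codim}(\operatorname{im}\pi).$$
Thus $\Delta\ge0$ always. By the observation, $\Delta\ge1$ if $a=2$, and $\Delta\ge2$ if $a\ge3$. We claim that $\Delta\ge3$ in each of the following cases.

- *Case I:* $u$ has type I, $a\ge4$, and $\mathcal N_u^+\cap X$ is nontrivial.
- *Case II:* $u$ has type II, $a\ge3$, and $X$ contains both $i$ and an out-neighbor $l$ of $i$.

Suppose instead that $\Delta=2$, so that $\dim M(X\cup\{u\})=\dim M(X)$. Move $u$ to any point $x$ that avoids the other vertices and a circle through three points of $\mathcal N_u^+\cap X$. The dimension of $M(X\cup\{u\})$ cannot fall below its generic value, and $\pi$ remains injective. So $\pi$ is onto. In particular, $v|_X$ extends to a motion for every such $x$.

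In Case II, normalize $v$ to vanish on $\mathcal N_u^+$, so that $v_i\ne0$. The extension has zero velocity at $u$. Hence $\operatorname{Im}\big(-v_i/(x-p_i)\big)$ equals the constant $\varphi_{il}(v)$ for all $x$ in an open set. This is impossible.

In Case I, take any four vertices of $\mathcal N_u^+\cap X$ and label them $1,\dots,4$. Write $y\wedge z=\operatorname{Im}(\bar yz)$. The extension gives $\xi\in\mathbb C$ and $\theta\in\mathbb R$ with
$$(p_j-x)\wedge(v_j-\xi)=\theta|p_j-x|^2,\qquad j=1,\dots,4.$$
So the $4\times4$ matrix with rows
$$\big(|p_j-x|^2,\ \operatorname{Re}(p_j-x),\ \operatorname{Im}(p_j-x),\ (p_j-x)\wedge v_j\big)$$
is singular. By continuity this holds for every $x$.

Translate the positions and velocities so that $p_1=v_1=0$. Put $x=\varepsilon$ or $x=\varepsilon\sqrt{-1}$, divide the first row by $\varepsilon$, and let $\varepsilon\to0$. For columns indexed by $j=2,3,4$, we obtain
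$$\det\big(|p_j|^2,\ \operatorname{Im}p_j,\ p_j\wedge v_j\big)=\det\big(|p_j|^2,\ \operatorname{Re}p_j,\ p_j\wedge v_j\big)=0.$$
The four points lie on no circle or line, so the columns $(|p_j|^2)$, $(\operatorname{Re}p_j)$ and $(\operatorname{Im}p_j)$ are independent. Hence $(p_j\wedge v_j)$ is a multiple of $(|p_j|^2)$. That is, $\varphi_{12}=\varphi_{13}=\varphi_{14}$.

The same argument applies at each of the four vertices, so all six values $\varphi_{jl}$ coincide. After subtracting a rotation, each $v_j-v_l$ is a real multiple of $p_j-p_l$. The three multipliers on each triangle agree, so the four vertices form a trivial set. They were arbitrary, so $\mathcal N_u^+\cap X$ is trivial. This contradiction proves the claim.

**Step 3: a random order.** Order $\mathcal V$ uniformly at random. For a vertex $u$, let $X$ be the set of its predecessors, and let $\Delta_u$ be the resulting increment. Put $K=|\mathcal N_u^+|\ge11$. Then $a$ is uniform on $\{0,\dots,K\}$. By Step 2,
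$$\mathbb E\,\Delta_u\ge2-\frac5{K+1}+P_u\ge2-\frac5{12}+P_u, \tag{8}$$
where $P_u$ is the probability of Case I or Case II, according to the type of $u$.

Let $u$ have type I, and fix $a\ge4$. We show that at most $\binom{K-1}a$ of the $a$-subsets of $\mathcal N_u^+$ are trivial. Fix $z\in\mathcal N_u^+$. For each trivial $a$-subset $S$ containing $z$, choose $z'\in\mathcal N_u^+$ such that $S\cup\{z'\}$ is nontrivial. The set $(S\setminus\{z\})\cup\{z'\}$ is nontrivial and avoids $z$. Its only trivial $(a-1)$-subset is $S\setminus\{z\}$, because two such subsets would share at least two vertices. Thus the trivial $a$-subsets containing $z$ inject into the nontrivial ones avoiding $z$, which proves the bound.

Given $a$, the set $\mathcal N_u^+\cap X$ is therefore nontrivial with probability at least $a/K$. Hence
$$P_u\ge\sum_{a=4}^K\frac a{K(K+1)}=\frac12-\frac6{K(K+1)}>0.45.$$

Now let $u$ have type II. The vertex $i$ precedes $u$ with probability $1/2$. The probability that this happens while $a\le2$ is
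$$\frac{1+2+3}{(K+1)(K+2)}\le\frac6{156}.$$
The vertex $i$ has at least ten out-neighbors other than $u$. The probability that $i$ precedes $u$ while none of these does is at most $1/132$. Hence
$$P_u\ge\frac12-\frac6{156}-\frac1{132}>0.45.$$

Since $5/12<0.45$, inequality (8) gives $\mathbb E\,\Delta_u>2$ for every $u$. But for every order, $\sum_u\Delta_u=r(\mathcal V)\le2n$. This contradiction completes the proof. $\square$
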